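\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sib}{sib}
\DeclareMathOperator{\Var}{Var}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\as}{\alpha_\star}
\newcommand{\CRP}{\mathrm{CRP}}
\newcommand{\GEM}{\mathrm{GEM}}

\begin{document}

\title[Hierarchical networks with infinitely many senders]{Sparsity and power
laws for hierarchical interaction networks with infinitely many senders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
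Interaction data such as e-mail keep acquiring new senders, and senders differ
in how readily they address new receivers. The hierarchical vertex components
model of Dempsey, Oselio and Hero allows for both features. Its sparsity
theorem, however, assumes finitely many senders, and its power-law theorem
assumes that every local discount equals one. We remove both restrictions.
Let the global discount be $\alpha\in(0,1)$, and let the sender frequencies
follow a power law of index $\sigma\in(0,1)$, as Pitman--Yor frequencies do.
Let the local parameters be i.i.d.\ across senders and satisfy a second moment
condition. The local discount may have any law on $[0,1]$; call its essential
supremum $\as$. We show that the number of receivers grows with exponent
$\rho=\alpha\max(\sigma,\as)$, and we find its exact first-order behavior.
There are four regimes. Three obey a strong law. In the fourth, which includes
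beta priors on the discounts, there is a limit in distribution built from a
stable law, and no deterministic normalization gives a strong law. In all four,
the degree distribution converges almost surely to an explicit law with
power-law exponent $1+\rho$, and we give a necessary and sufficient condition
for sparsity. Non-random local parameters are treated under a summability
condition.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many networks are recorded one interaction at a time. Edge exchangeable
models~\cite{CD} describe such data directly, and they can reproduce two
features that are common in practice: sparsity and a power-law degree
distribution. Often the participants in an interaction play different roles,
as the sender and the receivers of an e-mail do. For these data, Dempsey,
Oselio and Hero (2019)~\cite{DHO} proposed the \emph{hierarchical vertex
components model} (HVCM). In its canonical form, senders arrive according to a
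Pitman--Yor rule with discount $\tilde\alpha$. Sender $s$ picks receivers by a
local rule with discount $\alpha_s$, and the local rules are tied together by a
global rule with discount $\alpha$.

The large-sample theory in~\cite{DHO} covers two special cases. Theorem~5.3
there replaces the sender rule by a finite population. It states that the
number of distinct receivers in $n$ e-mails, divided by
$n^{\alpha\max_s\alpha_s}$, has a positive and finite almost sure limit, and it
deduces a sufficient condition for sparsity. Theorem~5.5 there gives a power
law with exponent $1+\alpha$ when every $\alpha_s$ equals one, in which case
the choice of a receiver does not depend on the sender. Neither result applies
to an unbounded population of senders who have their own preferences.

This paper treats that case, and the answers differ from those for a finite
population. The many senders who write only a few times can outweigh all the
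prolific ones, which changes the growth exponent. The two groups can balance,
which adds a slowly varying factor. Finally, there may be no largest
$\alpha_s$. Each sender is then eventually overtaken by a rarer one with a
larger discount, and the strong law can fail. This happens under the beta
priors that~\cite{DHO} uses in data analysis.

\subsection{Relevant prior work on hierarchical sampling}

The receiver mechanism of the HVCM is the hierarchical Pitman--Yor process of
Teh (2006)~\cite{Teh}, with senders as groups. For a fixed finite number of
groups, Camerlenghi, Lijoi, Orbanz and Pr\"unster (2019)~\cite{CLOP} and
Bassetti, Casarin and Rossini (2020)~\cite{BCR} obtain the almost sure growth
of the number of clusters. Favaro, Feng and Paguyo (2025)~\cite{FFP} add
Gaussian fluctuations, a law of the iterated logarithm and large deviations,
and Yao (2026)~\cite{Yao} adds moderate deviations. These are the closest
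results that we know of. We borrow from them the representation of the cluster
count as a single-level count at a random index. With finitely many groups,
that index is a finite sum and can be analyzed term by term. Here it is an
infinite sum in which every fixed term may be negligible. In a related
direction, Zhang and Dempsey (2025)~\cite{ZD} establish sparsity and power laws
for edge exchangeable models with finitely many blocks.

Our use of the counting function of the frequencies follows Karlin
(1967)~\cite{Karlin} and Gnedin, Hansen and Pitman (2007)~\cite{GHP}, where the
link between regular variation and frequency counts is developed for a single
level. One nested model with infinitely many groups is exactly solvable. Pitman
(1999)~\cite{Pit99} shows that splitting each block of a
$(\tilde\alpha,\tilde\theta)$ partition by an independent $(a,-\tilde\alpha)$
partition, with $a>\tilde\alpha$, gives an $(a,\tilde\theta)$ partition. That
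identity requires this particular negative local concentration.

The mechanism behind our fourth regime has appeared in other models. Ben Arous,
Bogachev and Molchanov (2005)~\cite{BBM} find stable limits for sums of random
exponentials. Mailler, M\"orters and Senkevich (2021)~\cite{MMS} prove Poisson
limits for the largest of many competing processes with random growth rates,
when the rate distribution lies in an extreme value domain of attraction. Our
statistic is a total rather than a maximum, and we need no domain of attraction
condition.

\subsection{Outline and main contributions}

Section~\ref{sec:model} describes the model, always with $0<\alpha<1$. Items
(1)--(3) below assume power-law sender frequencies and i.i.d.\ local parameters
with a second moment; these are conditions (R) and (I) of
section~\ref{sec:assump}.
\begin{enumerate}
\item Theorem~\ref{thm:growth} gives the first-order behavior of the number of
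receivers for every law of the local discounts. In particular, it says exactly
when a strong law holds.
\item Corollary~\ref{cor:sparse} characterizes sparsity, including at the
threshold.
\item Theorem~\ref{thm:power} identifies the almost sure limit of the degree
distribution, with the exponent and the constant of its power law.
\item Theorem~\ref{thm:fixed} treats non-random local parameters under a
summability condition. It contains the growth result
of~\cite[Theorem~5.3]{DHO}.
\item Section~\ref{sec:appl} applies the results to beta priors and to
interactions with several senders.
\end{enumerate}
The main proofs are in the supplementary sections
\ref{sec:thin}--\ref{sec:pfpower}.

\section{Sequential description of the model}\label{sec:model}

For $0\le a\le1$ and $\vartheta>-a$, the Chinese restaurant process
$\CRP(a,\vartheta)$ seats its first customer at a new table. When $m$ customers
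occupy $K(m)$ tables, the next one opens a new table with probability
$(\vartheta+aK(m))/(\vartheta+m)$, and joins a given table of size $j$ with
probability $(j-a)/(\vartheta+m)$. We put $K(0)=0$. We use two facts
from~\cite[Chapters 2 and 3]{Pit06}.
\begin{itemize}
\item[(F1)] For $a<1$, the seating can be generated by i.i.d.\ sampling from
random frequencies $(W_i)\sim\GEM(a,\vartheta)$. For $f\ge0$, we have
$\EE\sum_if(W_i)=\EE[f(B)/B]$, where $B\sim\mathrm{Beta}(1-a,\vartheta+a)$.
\item[(F2)] For $0<a<1$, almost surely
\[
\lim_{m\to\infty}\frac{K(m)}{m^a}
=\Gamma(1-a)\lim_{x\downarrow0}x^a\,\#\{i:W_i\ge x\}=:\Lambda\in(0,\infty).
\]
The \emph{diversity} $\Lambda$ has moments
\[
\EE\Lambda^q=\frac{\Gamma(\vartheta+1)\,\Gamma(\vartheta/a+q+1)}
{\Gamma(\vartheta/a+1)\,\Gamma(\vartheta+qa+1)},\qquad q\ge0.
\]
\end{itemize}
For $a=1$, we have $K(m)=m$ and set $\Lambda=1$.

Let $p=(p_s)$ be positive frequencies on a finite or countable set of senders.
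Sender $s$ has a \emph{type} $\tau_s=(\alpha_s,\theta_s,\nu^{(s)})$. Here
$\alpha_s\in[0,1]$, $\theta_s>0$, and $\nu^{(s)}$ is a law on $\{1,2,\dots\}$
with mean $\mu_s$ and finite second moment $\kappa_s$. We write
\[
w_s=(1+\theta_s)\,\kappa_s^{1/2},\qquad \as=\sup_s\alpha_s .
\]
The global parameters satisfy $0<\alpha<1$ and $\theta>-\alpha$.

\begin{defn}[HVCM]\label{defn:model}
Given $p$ and the types, the network is generated in four steps, each with its
own independent randomness.
\begin{enumerate}
\item The senders of successive e-mails are i.i.d.\ with law $p$.
\item Each e-mail from $s$ has a number of receiver \emph{slots}, drawn from
$\nu^{(s)}$.
\item The successive slots of $s$ are seated by a $\CRP(\alpha_s,\theta_s)$,
independently over senders.
\item Frequencies $\pi\sim\GEM(\alpha,\theta)$ are drawn. Each table draws a
receiver from $\pi$, independently given $\pi$, and that receiver fills all the
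slots at the table.
\end{enumerate}
The network formed by the first $n$ e-mails is $\Y_n$. We write $\Lambda_0$ for
the diversity of $\pi$ and, when $\alpha_s>0$, $\Lambda_s$ for the diversity of
sender $s$.
\end{defn}

Taking $p\sim\GEM(\tilde\alpha,\tilde\theta)$ gives the canonical HVCM, in the
extended form whose likelihood appears in~\cite[Section~6]{DHO}. The tables are
called auxiliary vertices there.

\subsection{Assumptions on the senders}\label{sec:assump}

Our main results use two conditions.
\begin{itemize}
\item[(R)] For some $\sigma\in(0,1)$ and $D\in(0,\infty)$,
\[
\N(x):=\#\{s:p_s\ge x\}\sim Dx^{-\sigma}\qquad\text{as }x\downarrow0 .
\]
\item[(I)] The types are i.i.d., independent of $p$, and $\EE w_s^2<\infty$.
\end{itemize}
Condition (R) implies $\sum_sp_s^q<\infty$ for every $q>\sigma$. By (F2), the
canonical HVCM with $0<\tilde\alpha<1$ satisfies (R) almost surely, with
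$\sigma=\tilde\alpha$. We treat $p$ as fixed. The normalizations in
Theorem~\ref{thm:growth} depend on $p$ only through $\sigma$, so the results
carry over to the canonical HVCM with $D$ random.

Under (I), $\tau=(a,\vartheta,\nu)$ denotes the type of a generic sender, and
$\mu,\kappa,w,\Lambda$ denote the associated quantities. The components of
$\tau$ may be dependent or degenerate. Almost surely, $\as$ is the essential
supremum of $a$, and we regard it as a constant.

\section{Statistical properties}\label{sec:props}

Let $v(\Y_n)$ be the number of distinct receivers in $\Y_n$. The degree of a
receiver is the number of slots it fills, and $d_k(\Y_n)$ is the fraction of
receivers with degree $k$. For $0<q<1$, the Sibuya distribution is
\[
\sib_q(k)=\frac{q\,\Gamma(k-q)}{\Gamma(1-q)\,k!},\qquad k\ge1 .
\]
It has generating function $1-(1-z)^q$, and
$\sib_q(k)\sim qk^{-1-q}/\Gamma(1-q)$. Under (R) and (I), put
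\[
\rho=\alpha\max(\sigma,\as).
\]

When $\as\le\sigma$ we need three more quantities. Let $g(j)$ be the expected
number of tables that a generic sender occupies after $j$ e-mails, and let
$J\sim\sib_\sigma$. Let $\varphi$ be the generating function of $\nu$ and,
given $\tau$, let $B\sim\mathrm{Beta}(1-a,\vartheta+a)$. With $1/0=\infty$,
define
\begin{equation}\label{eq:defs}
\ell(n)=\EE g(J\wedge n),\qquad
\Psi(u)=\EE\,\frac{\{1-\varphi(1-uB)\}^\sigma}{B},\qquad
I=\EE\,\frac{(1+\vartheta)^{1-a}\mu^a}{\sigma-a}.
\end{equation}
Note that $I<\infty$ whenever $\as<\sigma$.

\begin{thm}[Growth of the receiver set]\label{thm:growth}
Assume {\rm(R)} and {\rm(I)}. Then $v(\Y_n)=n^{\rho+o(1)}$ almost surely, and
exactly one of the following cases applies.
\begin{enumerate}
\item[(i)] If $\as\le\sigma$ and $I<\infty$, then $0<\Psi(1)<\infty$ and
\[
\frac{v(\Y_n)}{n^{\alpha\sigma}}\longrightarrow
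\Lambda_0\,\{\Gamma(1-\sigma)D\,\Psi(1)\}^\alpha\qquad\text{a.s.}
\]
\item[(ii)] If $\as=\sigma$ and $I=\infty$, then $\ell$ is slowly varying,
$\ell(n)\to\infty$, and
\[
\frac{v(\Y_n)}{\{n^{\sigma}\ell(n)\}^\alpha}\longrightarrow
\Lambda_0\,\{\Gamma(1-\sigma)D\}^\alpha\qquad\text{a.s.}
\]
Moreover,
$\ell(n)/\log n\to\sigma\,\EE[\Lambda\mu^\sigma;\,a=\sigma]/\Gamma(1-\sigma)$.
\item[(iii)] If $\as>\sigma$ and $\pr(a=\as)>0$, then
\begin{equation}\label{eq:attained}
\frac{v(\Y_n)}{n^{\alpha\as}}\longrightarrow
\Lambda_0\Bigl\{\sum_{s:\,\alpha_s=\as}\Lambda_s(\mu_sp_s)^{\as}\Bigr\}^\alpha
\qquad\text{a.s.},
\end{equation}
and the limit is positive and finite.
\item[(iv)] If $\as>\sigma$ and $\pr(a=\as)=0$, let $\beta=\sigma/\as$ and let
$y_n$ be the unique solution of
\begin{equation}\label{eq:yn}
\EE\bigl[\mu^\sigma(\Lambda/y_n)^{\sigma/a};\,a>\sigma\bigr]=n^{-\sigma}.
\end{equation}
Then $v(\Y_n)/y_n^\alpha\to\Lambda_0Z^\alpha$ in distribution, where $Z$ is
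independent of $\Lambda_0$ and
\[
\EE e^{-tZ}=\exp\{-D\,\Gamma(1-\beta)\,t^\beta\},\qquad t\ge0 .
\]
Almost surely, $v(\Y_n)/y_n^\alpha$ has lower limit $0$ and upper limit
$\infty$. There is no deterministic sequence $(z_n)$ for which $v(\Y_n)/z_n$
converges in probability to a positive finite limit, even along a subsequence.
\end{enumerate}
\end{thm}

In case (i), the local discounts affect only the constant. For instance, if all
$\alpha_s$ vanish, a finite population produces of order $(\log n)^\alpha$
receivers~\cite{BCR}, whereas here the order is $n^{\alpha\sigma}$. Case (iii)
is the one that resembles a finite population.

\begin{defn}[Sparsity~\cite{CD,DHO}]
Let $m_\bullet(\Y_n)$ be the average number of slots in the first $n$ e-mails.
The sequence $(\Y_n)$ is \emph{sparse} if $n/v(\Y_n)^{m_\bullet(\Y_n)}\to0$.
\end{defn}

\begin{cor}\label{cor:sparse}
Assume {\rm(R)} and {\rm(I)}, and let $\bar\mu=\sum_sp_s\mu_s$. With
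probability one, the following holds. In cases {\rm(i)}, {\rm(iii)} and
{\rm(iv)}, $(\Y_n)$ is sparse if and only if $\bar\mu\rho>1$. In case
{\rm(ii)}, it is sparse if and only if $\bar\mu\rho\ge1$.
\end{cor}

The degree distribution is better behaved than $v(\Y_n)$. It has a
deterministic almost sure limit even in case (iv).

\begin{thm}[Power law]\label{thm:power}
Assume {\rm(R)} and {\rm(I)}. There is a probability distribution
$(d_k)_{k\ge1}$ such that $\sum_k|d_k(\Y_n)-d_k|\to0$ almost surely, and
\[
d_k\sim c\,\frac{\rho}{\Gamma(1-\rho)}\,k^{-(1+\rho)}\qquad\text{as }k\to\infty .
\]
In cases {\rm(ii)--(iv)}, $d_k=\sib_\rho(k)$ and $c=1$. In case {\rm(i)},
\begin{equation}\label{eq:pgf}
\sum_{k\ge1}d_kz^k=1-\Bigl\{\frac{\Psi(1-z)}{\Psi(1)}\Bigr\}^\alpha,\qquad
c=\Bigl\{\frac{\EE[\mu^\sigma B^{\sigma-1}]}{\Psi(1)}\Bigr\}^\alpha\in[1,\infty),
\end{equation}
and $c=1$ if and only if every e-mail has a single slot almost surely.
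\end{thm}

Setting $a\equiv1$ gives the exponent $1+\alpha$ of~\cite[Theorem~5.5]{DHO}. In
general, the exponent can take any value in $[1+\alpha\sigma,1+\alpha]$.

When the local discounts dominate, neither (R) nor (I) is needed.

\begin{thm}[Non-random local parameters]\label{thm:fixed}
Fix $p$ and the types. Suppose that $\as>0$ and that $\sum_sw_sp_s^b<\infty$
for some $b\in[\as/2,\as)$. Then almost surely the function
\[
U(t)=\sum_{s:\,\alpha_s>b}\Lambda_s(\mu_sp_st)^{\alpha_s}
\]
is finite and regularly varying with index $\as$, and
\[
v(\Y_n)\sim\Lambda_0U(n)^\alpha,\qquad
\sum_k|d_k(\Y_n)-\sib_{\alpha\as}(k)|\to0 .
\]
In particular, \eqref{eq:attained} holds with a finite limit, which is positive
if and only if the supremum $\as$ is attained.
\end{thm}

The summability condition is automatic for a finite population. By (F1), it
also holds almost surely in the canonical HVCM whenever
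$\as>\tilde\alpha\ge0$ and $(w_s)$ is bounded.

\begin{rmk}[Non-random parameters with $\as\le\sigma$]
Assume (R), and let the types be fixed, with $\as\le\sigma$ and $(w_s)$
bounded. The growth exponent is still $\alpha\sigma$, but the degree
distribution need not converge. Thus some averaging condition such as (I) is
needed in Theorem~\ref{thm:power}. Both claims are proved in
section~\ref{sec:pfremark}.
\end{rmk}

\section{Application to particular HVCMs}\label{sec:appl}

In the three examples, the sender frequencies satisfy (R).

\begin{example}[Identical senders]
Let all senders have the same type $(a,\vartheta,\nu)$. According as
$a<\sigma$, $a=\sigma$ or $a>\sigma$, the number of receivers obeys a strong
law with normalization $n^{\alpha\sigma}$, $(n^\sigma\log n)^\alpha$ or
$n^{\alpha a}$.
\end{example}

\begin{example}[An iterated logarithm]
Fix $\vartheta$ and $\nu$, and let $a$ be uniform on $(0,\sigma)$. Then
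$I=\infty$. By~\eqref{eq:g} below, $g(j)$ is asymptotic to a multiple of
$j^\sigma/\log j$. Hence the strong law has normalization
$(n^\sigma\log\log n)^\alpha$.
\end{example}

\begin{example}[Beta priors]
Assume (I), and let $a\sim\mathrm{Beta}(q_1,q_2)$ be independent of
$(\vartheta,\nu)$. The Enron analysis in~\cite{DHO} uses $(q_1,q_2)=(1,0.9)$
and a gamma prior for $\vartheta$. Here $\as=1$, so case (iv) applies with
$\beta=\sigma$. By the moment formula in (F2) and dominated convergence,
$\EE[\mu^\sigma\Lambda^{\sigma/a}\mid a]$ is bounded on $(\sigma,1)$ and tends
to $\EE\mu^\sigma$ as $a\uparrow1$. Laplace's method at $a=1$, applied
to~\eqref{eq:yn}, gives
\[
y_n\sim\Bigl\{\frac{\Gamma(q_1+q_2)\,\EE\mu^\sigma}
{\Gamma(q_1)\,\sigma^{q_2}}\Bigr\}^{1/\sigma}\frac{n}{(\log n)^{q_2/\sigma}} .
\]
So $v(\Y_n)$ has order $n^\alpha(\log n)^{-\alpha q_2/\sigma}$ in distribution
and obeys no strong law. The degree distribution nevertheless converges almost
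surely to $\sib_\alpha$.
\end{example}

\subsection{Several senders per interaction}

In the general HVCM~\cite[equation~(3)]{DHO}, an interaction has $k$ senders
with probability $\nu_k$, and they are i.i.d.\ from frequencies
$f=(f_s)_{s\ge1}$. One of them is selected, with probability proportional to
summable weights $\omega_s$, and generates the receivers. Suppose that
$\nu_1>0$, that $\sum_kk\nu_k<\infty$, that all $\omega_s>0$, and that $f$
satisfies (R). The selected senders are i.i.d.\ with frequencies
\[
p_s=f_s\sum_{k\ge1}k\nu_k\,
\EE\,\frac{\omega_s}{\omega_s+\omega_{S_2}+\dots+\omega_{S_k}},
\]
where $S_2,S_3,\dots$ are i.i.d.\ from $f$. Since $\omega_s\to0$, dominated
convergence gives $p_s/f_s\to\nu_1$. Thus $p$ satisfies (R) with constant
$\nu_1^\sigma D$. For types that satisfy (I) and are independent of
$(f,\omega)$, Theorems~\ref{thm:growth} and~\ref{thm:power} and
Corollary~\ref{cor:sparse} therefore apply with this $p$.

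\section{Concluding remarks}

Under (R) and (I), the single number $\rho=\alpha\max(\sigma,\as)$ determines
the growth exponent, the sparsity threshold and the degree exponent of the
HVCM. The finer behavior depends on the law of the local discounts near its
upper endpoint. In particular, a prior whose support reaches one forces the
limiting degree exponent to be $1+\alpha$, however little mass it puts near
one. Our results are of first order. We have not obtained infinite-population
versions of the fluctuation and deviation theorems in~\cite{FFP,Yao}.

\appendix
\bigskip
\begin{center}\textsc{Supplementary materials}\end{center}

\section{Reduction to table counts}\label{sec:thin}

We study growth and degrees together by thinning. Fix $u\in(0,1]$, and retain
each slot with probability $u$, independently of everything else. Let $T_n^u$
be the number of tables that contain a retained slot from the first $n$
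e-mails, and let $v_n^u$ be the number of distinct receivers at those tables.
Thus $v_n^1=v(\Y_n)$.

Let $L_s^u(j)$ be the number of retained slots in the first $j$ e-mails of
sender $s$. Let $K_s^u(m)$ be the number of tables met by its first $m$
retained slots. Then
\begin{equation}\label{eq:T}
T_n^u=\sum_sG_s^u(n_s),\qquad G_s^u(j)=K_s^u\bigl(L_s^u(j)\bigr),
\end{equation}
where $(n_s)$ is multinomial with parameters $(n,p)$ and is independent of the
types and of the processes $K_s^u$ and $L_s^u$.

Given the type, with $\alpha_s<1$, the retained slots sample their tables
i.i.d.\ from the same frequencies as the original slots. Hence $K_s^u$ is the
table count of a $\CRP(\alpha_s,\theta_s)$ and is independent of $L_s^u$. By
(F2), its diversity is the same variable $\Lambda_s$ for every $u$. These
statements are trivially true when $\alpha_s=1$.

Part (a) of the next lemma is the random-index argument
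of~\cite{CLOP,BCR,FFP}.

\begin{lemma}\label{lem:thin}
Suppose that, for each $u$, almost surely
$\liminf_n\log T_n^u/\log n>0$.
\begin{enumerate}
\item[(a)] For each $u$, almost surely $v_n^u\sim\Lambda_0(T_n^u)^\alpha$.
\item[(b)] Suppose also that $T_n^u/T_n^1\to\psi(u)$ almost surely for each
$u$, where $1-\psi(1-z)^\alpha$ is the generating function of a non-random
distribution $(d_k)_{k\ge1}$. Then $\sum_k|d_k(\Y_n)-d_k|\to0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) List the tables in the order in which they first get a retained slot. This
order does not depend on step~(4) of Definition~\ref{defn:model}, so the
receivers of the listed tables form an i.i.d.\ sample from $\pi$. The count
$v_n^u$ is the number of distinct values among the first $T_n^u$ of them. Now
apply (F2), noting that $\Lambda_0$ is a function of $\pi$ alone.

(b) Given the unthinned process, $v_n^u$ is a sum of $v_n^1$ independent
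indicators. Its conditional mean is
$v_n^1\{1-\sum_kd_k(\Y_n)(1-u)^k\}$. By Hoeffding's inequality, it deviates
from this mean by more than $(v_n^1\log n)^{1/2}$ with probability at most
$2n^{-2}$. By (a), $v_n^1/\log n\to\infty$ and
$v_n^u/v_n^1\to\psi(u)^\alpha$. The Borel--Cantelli lemma now gives, almost
surely,
\[
\sum_kd_k(\Y_n)z^k\to1-\psi(1-z)^\alpha\qquad\text{for all rational }z\in(0,1).
\]
So every pointwise subsequential limit of $(d_k(\Y_n))_k$ equals $(d_k)$.
Scheff\'e's lemma completes the proof.
\end{proof}

\section{Uniform estimates for a single sender}\label{sec:single}

To sum over infinitely many senders, we need error bounds that are explicit in
the type. We write $\|\cdot\|_r$ for the $L^r$ norm. The martingale below is
standard; see Bercu and Favaro~\cite{BF}.

\begin{lemma}\label{lem:crp}
Consider a $\CRP(a,\vartheta)$ with $\vartheta>0$, and let $m\ge0$. If
$0<a\le1$, then
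\begin{gather}
(1+\vartheta)^{1-a}\le\EE\Lambda\le\|\Lambda\|_2
\le\frac3a(1+\vartheta)^{1-a},\label{eq:Lambda}\\
\|K(m)-\Lambda m^a\|_2\le\frac6a(1+\vartheta)\,m^{a/2}.\label{eq:Kerr}
\end{gather}
If $0\le a\le b\le1$ and $b>0$, then
\begin{equation}\label{eq:Kbound}
\|K(m)\|_2\le\frac9b(1+\vartheta)\,m^b.
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $K(0)$ are trivial. Let $a>0$ and $m\ge1$, and put
\[
c_m=\frac{\Gamma(\vartheta+m+a)}{\Gamma(\vartheta+m)},\qquad
M_m=\frac{K(m)+\vartheta/a}{c_m}.
\]
Wendel's inequality~\cite{Wendel} gives
$x^{a+1}/(x+a)\le\Gamma(x+a)/\Gamma(x)\le x^a$ for $x>0$. With
$x=\vartheta+m\ge1$, this yields $x^a/2\le c_m\le x^a$ and $x^a-c_m\le1$. Also
$0\le x^a-m^a\le\vartheta^a$. Therefore
\begin{equation}\label{eq:cm}
\begin{gathered}
|c_m-m^a|\le(1+\vartheta)^a,\qquad c_m\le(1+\vartheta)^am^a,\\
(1+\vartheta)^{1-a}\le M_1\le\frac2a(1+\vartheta)^{1-a}.
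\end{gathered}
\end{equation}

Since $c_{m+1}-c_m=ac_m/(\vartheta+m)$, customer $m+1$ opens a table with
conditional probability $(c_{m+1}-c_m)M_m$. Moreover,
\[
c_{m+1}(M_{m+1}-M_m)=K(m+1)-K(m)-(c_{m+1}-c_m)M_m .
\]
So $(M_m)$ is a martingale, and
\[
\EE(M_{m+1}-M_m)^2\le M_1\frac{c_{m+1}-c_m}{c_{m+1}^2}
\le M_1\Bigl(\frac1{c_m}-\frac1{c_{m+1}}\Bigr).
\]
Its limit is $\Lambda$. Hence $\EE\Lambda=M_1$ and
$\|\Lambda-M_m\|_2^2\le M_1/c_m$. As $1/c_1\le M_1$, we get
$\|\Lambda\|_2^2\le2M_1^2$, which proves~\eqref{eq:Lambda}. Next,
\[
K(m)-\Lambda m^a=c_m(M_m-\Lambda)+\Lambda(c_m-m^a)-\vartheta/a .
\]
By~\eqref{eq:cm}, the three terms have norms at most
$\{2(1+\vartheta)m^a/a\}^{1/2}$, $3(1+\vartheta)/a$ and $\vartheta/a$. This
proves~\eqref{eq:Kerr}.

For $a=b$, \eqref{eq:Kbound} follows from~\eqref{eq:Lambda}
and~\eqref{eq:Kerr}. The probability of a new table increases with both $a$ and
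$K(m)$. A coupling through common uniform variables therefore shows that $K(m)$
is stochastically increasing in $a$, which covers $a<b$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $r\in\{1,2\}$ and $0<b\le1/r$. Consider a sender of fixed type with
$a\le2b$. Let $N$ be a binomial variable or an integer constant, independent of
the sender's processes, with mean $x>0$. Then, for $u\in(0,1]$,
\[
\bigl\|G^u(N)-\Lambda(u\mu x)^a\one\{a>b\}\bigr\|_r\le\frac9b\,w\,x^b .
\]
\end{lemma}

\begin{proof}
Put $L=L^u(N)$, which is independent of $(K^u,\Lambda)$. Since $\Var N\le x$,
we have $\EE L=u\mu x$ and $\Var L\le\kappa x$. We also use
$1\le\mu\le\kappa^{1/2}$.

Let $x\le1$. Then
$\|G^u(N)\|_r\le\|L\|_r\le2\kappa^{1/2}x^{1/r}\le2wx^b$.
By~\eqref{eq:Lambda}, the subtracted term has norm at most $3wx^b/b$.

Let $x>1$ and $a\le b$. Condition on $L$, apply~\eqref{eq:Kbound}, and use
Jensen's inequality with $rb\le1$. This gives
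$\|G^u(N)\|_r\le9(1+\vartheta)(\mu x)^b/b$.

Let $x>1$ and $a>b$. In the same way, \eqref{eq:Kerr} gives
\[
\|G^u(N)-\Lambda L^a\|_2\le\frac6b(1+\vartheta)(\mu x)^{a/2}.
\]
Since $|L^a-(\EE L)^a|\le|L-\EE L|^a$, we also have
\[
\bigl\|\Lambda\{L^a-(u\mu x)^a\}\bigr\|_2\le\|\Lambda\|_2(\Var L)^{a/2}
\le\frac3b(1+\vartheta)(\kappa x)^{a/2}.
\]
Add these two bounds and use $a/2\le b$.
\end{proof}

We also need an elementary fact about mixtures of powers.

\begin{lemma}\label{lem:mix}
Let $\eta$ be a finite nonzero measure on $\mathbb R$ with compact support, and
let $x_\star$ be the largest point of the support. Put
$\Phi(t)=\int t^x\eta(dx)$. As $t\to\infty$, the probability measures
$t^x\eta(dx)/\Phi(t)$ converge weakly to the point mass at $x_\star$. The
function $\Phi$ is regularly varying with index $x_\star$, and in particular
$\Phi(t)=t^{x_\star+o(1)}$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ and $t\ge1$, the tilted mass of
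$(-\infty,x_\star-2\varepsilon]$ is at most
$t^{-\varepsilon}\eta(\mathbb R)/\eta[x_\star-\varepsilon,x_\star]$. This gives
the weak convergence. Integrating $x\mapsto y^x$ then gives
$\Phi(yt)/\Phi(t)\to y^{x_\star}$ for every $y>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:fixed}}\label{sec:pffixed}

By~\eqref{eq:Lambda}, $\EE U(1)\le(3/b)\sum_sw_sp_s^b<\infty$. So, almost
surely, Lemma~\ref{lem:mix} applies to $U$ with $x_\star=\as$. By~\eqref{eq:T}
and Lemma~\ref{lem:one} with $r=1$,
\[
\EE|T_n^u-U(un)|\le\frac9b\,n^b\sum_sw_sp_s^b .
\]
Choose $b'\in(b,\as)$ and an integer $q>1/(b'-b)$. By Markov's inequality and
the Borel--Cantelli lemma, almost surely $|T_n^u-U(un)|\le n^{b'}$ for all
large $n$ of the form $j^q$. Since $n^{b'}=o(U(un))$, we get $T_n^u\sim U(un)$
along this subsequence. Both sides are nondecreasing in $n$, and
$U(u(j+1)^q)/U(uj^q)\le(1+1/j)^q\to1$. Hence
\[
T_n^u\sim U(un)\sim u^{\as}U(n)\qquad\text{a.s.}
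\]
Lemma~\ref{lem:thin}, with $\psi(u)=u^{\as}$, gives the assertions about
$v(\Y_n)$ and the degrees. Finally, \eqref{eq:attained} follows by dominated
convergence in the series for $U(n)/n^{\as}$. \qed

\section{Proof of Theorem~\ref{thm:growth} and
Corollary~\ref{cor:sparse}}\label{sec:pfgrowth}

\subsection{The cases with $\as>\sigma$}\label{sec:super}

Fix $b$ with $\max(\sigma,\as/2)<b<\as$. By (R) and (I),
$\sum_sw_sp_s^b<\infty$ almost surely. So Theorem~\ref{thm:fixed} applies
conditionally on the types. It gives
$v(\Y_n)\sim\Lambda_0U(n)^\alpha=n^{\rho+o(1)}$. In case (iii) the supremum is
almost surely attained, and that case is proved.

Now consider case (iv). On $\{a>\sigma\}$ put $X=\Lambda\mu^a$, and let
\[
F(y)=\EE[(X/y)^{\sigma/a};\,a>\sigma].
\]
Since $X^{\sigma/a}\le1+X$, \eqref{eq:Lambda} shows that $F$ is finite. It is
continuous and decreases strictly from $\infty$ to $0$. So the equation
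$F(y_n)=n^{-\sigma}$, which is~\eqref{eq:yn}, has a unique solution, and
$y_n\to\infty$. Lemma~\ref{lem:mix} applies to $F$, with $x=-\sigma/a$ and
$x_\star=-\beta$. In particular, $y_n=n^{\as+o(1)}$.

\emph{Step 1: the limit in distribution.} Fix $t>0$ and define
\[
\chi_n(x)=\EE\bigl[1-\exp\{-tX(nx)^a/y_n\};\,a>b\bigr],\qquad x\ge0 .
\]
This function is continuous, nondecreasing, bounded by one, and zero at zero.
For each $x$ we have $\chi_n(x)\to0$, because $a<\as$ almost surely. The
summands of $U(n)$ are independent, so
\begin{equation}\label{eq:prod}
\EE e^{-tU(n)/y_n}=\prod_s\{1-\chi_n(p_s)\}.
\end{equation}

For $a>\sigma$ and $\gamma>0$, a change of variable gives
$\int_0^\infty x^{-\sigma}\,d(1-e^{-\gamma x^a})
=\Gamma(1-\sigma/a)\gamma^{\sigma/a}$. Using $n^\sigma=1/F(y_n)$, we obtain
\[
\int_0^\infty x^{-\sigma}\,d\chi_n(x)
=\frac{\EE\bigl[\Gamma(1-\sigma/a)\,t^{\sigma/a}(X/y_n)^{\sigma/a};\,a>b\bigr]}
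{F(y_n)}\longrightarrow\Gamma(1-\beta)t^\beta .
\]
The limit follows from Lemma~\ref{lem:mix}, since
$\Gamma(1-\sigma/a)t^{\sigma/a}\one\{a>b\}$ is bounded and is continuous at
$a=\as$.

Given $\varepsilon>0$, (R) provides $\delta>0$ with
$|\N(x)-Dx^{-\sigma}|\le\varepsilon x^{-\sigma}$ on $(0,\delta]$. On
$(\delta,\infty)$, the same difference is bounded and vanishes at infinity. Its
integral there against $d\chi_n$ tends to zero, since $\chi_n\le1$ and
$\chi_n\to0$ pointwise. Consequently
\[
\sum_s\chi_n(p_s)=\int_0^\infty\N(x)\,d\chi_n(x)
\longrightarrow D\,\Gamma(1-\beta)t^\beta .
\]
Also $\max_s\chi_n(p_s)\le\chi_n(1)\to0$. So~\eqref{eq:prod} gives
$U(n)/y_n\to Z$ in distribution. As $U$ is independent of $\Lambda_0$, it
follows that $v(\Y_n)/y_n^\alpha\to\Lambda_0Z^\alpha$ in distribution.

\emph{Step 2: failure of the strong law.} Almost surely every $\alpha_s<\as$,
so each summand of $U(n)$ is $o(U(n))$. For any deterministic positive sequence
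$(x_n)$, the upper and lower limits of $U(n)/x_n$ along a deterministic
subsequence are therefore unchanged when finitely many senders are removed. By
Kolmogorov's zero--one law, they are constants in $[0,\infty]$.

The stable variable $Z$ has a positive density on $(0,\infty)$. For every
$y>0$, Fatou's lemma gives
$\pr\{U(n)/y_n>y\text{ infinitely often}\}\ge\pr(Z>y)>0$. So the upper limit of
$U(n)/y_n$ is $\infty$. In the same way, the lower limit is $0$.

Finally, suppose that $v(\Y_n)/z_n$ has a positive finite limit in probability
along a subsequence. Along a further subsequence, $U(n)/z_n^{1/\alpha}$ then
converges almost surely, and the limit is a constant in $(0,\infty)$. This is
impossible, because the deterministic multiple $U(n)/y_n$ has a nondegenerate
limit law. Case (iv) is proved.

\subsection{The cases with $\as\le\sigma$}\label{sec:sub}

Fix $u\in(0,1]$, and fix $b$ with $\sigma/2<b<\min(\sigma,1/2)$. Then
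$\sum_sp_s^{2b}<\infty$, and Lemma~\ref{lem:one} applies to almost every type
with $r=2$. In this subsection, $X=\Lambda\mu^a\one\{a>b\}$, and $X_s$ is the
corresponding variable for sender $s$. By~\eqref{eq:Lambda} and (I),
$\EE X^2<\infty$. Put
\[
g_u(j)=\EE G^u(j),\qquad \ell_u(n)=\EE g_u(J\wedge n),
\]
so that $g_1=g$ and $\ell_1=\ell$. Both functions are nondecreasing, and
$\ell_u(n)\ge g_u(1)>0$. We prove that
\begin{equation}\label{eq:subT}
T_n^u\sim\Gamma(1-\sigma)D\,n^\sigma\ell_u(n)\qquad\text{a.s.}
\end{equation}

\emph{Step 1: the function $\ell_u$.} Lemma~\ref{lem:one}, with $N=j$, gives
\begin{equation}\label{eq:g}
g_u(j)=\EE[X(uj)^a]+O(j^b).
\end{equation}
So $g_u(j)/j^\sigma\to u^\sigma\EE[X;\,a=\sigma]$. The Sibuya tail is
\begin{equation}\label{eq:tail}
\pr(J>j)=\frac{\Gamma(j+1-\sigma)}{\Gamma(1-\sigma)\,j!}
\sim\frac{j^{-\sigma}}{\Gamma(1-\sigma)} .
\end{equation}
Writing $\ell_u(n)=\sum_{j\le n}\sib_\sigma(j)g_u(j)+g_u(n)\pr(J>n)$, we find
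\begin{equation}\label{eq:log}
\frac{\ell_u(n)}{\log n}\longrightarrow
\frac{\sigma u^\sigma\,\EE[X;\,a=\sigma]}{\Gamma(1-\sigma)} .
\end{equation}
If $\pr(a=\sigma)=0$, then $g_u(n)=o(n^\sigma)$. Otherwise
$g_u(n)=O(n^\sigma)$ and $\ell_u(n)\to\infty$. In both situations,
\begin{equation}\label{eq:small}
g_u(n)=o\bigl(n^\sigma\ell_u(n)\bigr).
\end{equation}
Thus $0\le\ell_u(2n)-\ell_u(n)\le g_u(2n)\pr(J>n)=o(\ell_u(2n))$. Being
monotone, $\ell_u$ is slowly varying.

Given the type and the local frequencies $(W_i)$, an e-mail puts no retained
slot at table $i$ with probability $\varphi(1-uW_i)$. Since
$\EE(1-z^J)=(1-z)^\sigma$, monotone convergence and (F1) give
\begin{equation}\label{eq:Psi}
\lim_n\ell_u(n)=\EE g_u(J)=\EE\sum_i\{1-\varphi(1-uW_i)\}^\sigma=\Psi(u).
\end{equation}
By~\eqref{eq:g}, this limit is finite if and only if
$\EE[X\sum_jj^{a-\sigma-1}]<\infty$. The inner sum lies between
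$1/(\sigma-a)$ and $2/(\sigma-a)$. On $\{a>b\}$, \eqref{eq:Lambda} shows that
$\EE[X\mid\tau]$ is within a constant factor of $(1+\vartheta)^{1-a}\mu^a$. The
event $\{a\le b\}$ contributes at most $\EE w/(\sigma-b)$ to $I$. Hence
\begin{equation}\label{eq:iff}
\Psi(u)<\infty\quad\Longleftrightarrow\quad I<\infty .
\end{equation}

\emph{Step 2: the mean.} Let $\phi_n(x)$ be the expectation of $g_u$ under the
binomial law with parameters $(n,x)$. Then $\phi_n(0)=0$, $\phi_n(1)=g_u(n)$,
and
\[
\phi_n'(x)=n\sum_{j=0}^{n-1}\binom{n-1}{j}x^j(1-x)^{n-1-j}
\{g_u(j+1)-g_u(j)\}\ge0 .
\]
The beta integral and~\eqref{eq:tail} yield the identity
\begin{align*}
\int_0^1x^{-\sigma}\phi_n'(x)\,dx
&=\frac{\Gamma(1-\sigma)\,n!}{\Gamma(n+1-\sigma)}
\sum_{j=0}^{n-1}\{g_u(j+1)-g_u(j)\}\pr(J>j)\\
&=\frac{\Gamma(1-\sigma)\,n!}{\Gamma(n+1-\sigma)}\,\ell_u(n).
\end{align*}
Now $\EE T_n^u=\sum_s\phi_n(p_s)=\int_0^1\N(x)\phi_n'(x)\,dx$. For each
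$\varepsilon>0$, (R) gives a constant $C_\varepsilon$ with
$|\N(x)-Dx^{-\sigma}|\le\varepsilon x^{-\sigma}+C_\varepsilon$ on $(0,1]$. The
constant contributes $C_\varepsilon g_u(n)$ to the integral, which is
negligible by~\eqref{eq:small}. Therefore
\begin{equation}\label{eq:mean}
\EE T_n^u\sim\Gamma(1-\sigma)D\,n^\sigma\ell_u(n).
\end{equation}

\emph{Step 3: concentration.} When $\as=\sigma$, the variance of $T_n^u$ is not
polynomially smaller than its squared mean, so we first split off the part
responsible. Put
\[
A_s=X_s(up_s)^{\alpha_s},\qquad R_{n,s}=G_s^u(n_s)-A_sn^{\alpha_s}.
\]
The pairs $(A_s,\alpha_s)$ are independent, and
$\sum_sA_s^2$ has mean at most $\EE X^2\sum_sp_s^{2b}<\infty$. For any set $S$
of senders, the series
\[
H_n^S=\sum_{s\in S}\bigl\{A_sn^{\alpha_s-\sigma}
-\EE[A_sn^{\alpha_s-\sigma}]\bigr\}
\]
therefore converges almost surely. Write $H_n$ when $S$ is the whole
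population. Then
\begin{equation}\label{eq:split}
T_n^u-\EE T_n^u=n^\sigma H_n+R_n,\qquad R_n=\sum_s(R_{n,s}-\EE R_{n,s}),
\end{equation}
where the last series converges almost surely because the other two do.

We first bound $R_n$. Given the counts $(n_s)$, the $R_{n,s}$ are independent,
with means $g_u(n_s)$ minus constants. For $s\ne s'$, the covariance of
$R_{n,s}$ and $R_{n,s'}$ thus equals that of $g_u(n_s)$ and $g_u(n_{s'})$. This
is nonpositive, since $\EE[g_u(n_{s'})\mid n_s]$ is nonincreasing in $n_s$. By
Fatou's lemma and Lemma~\ref{lem:one},
\[
\EE R_n^2\le\sum_s\EE R_{n,s}^2
\le\frac{81}{b^2}\,\EE[w^2]\,n^{2b}\sum_sp_s^{2b}.
\]
Take an integer $q$ with $2q(\sigma-b)>1$. Then $R_n=o(n^\sigma)$ almost surely
along $n=j^q$.

We next bound $H_n$ uniformly in $n$. Let $S$ be finite, and let $(\epsilon_s)$
be independent random signs. The usual symmetrization by an independent copy
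gives
\[
\Bigl\|\sup_{n\ge1}|H_n^S|\Bigr\|_2\le
2\,\Bigl\|\sup_{n\ge1}\Bigl|\sum_{s\in S}\epsilon_sA_sn^{\alpha_s-\sigma}
\Bigr|\Bigr\|_2 .
\]
Condition on the pairs $(A_s,\alpha_s)$, and list $S$ in order of decreasing
$\alpha_s$. For every $n$, the factors $n^{\alpha_s-\sigma}$ then form a
nonincreasing sequence in $[0,1]$. By summation by parts, the supremum on the
right is at most the largest absolute partial sum of the $\epsilon_sA_s$ in
this order. Doob's inequality now gives
\begin{equation}\label{eq:max}
\Bigl\|\sup_{n\ge1}|H_n^S|\Bigr\|_2\le4\Bigl(\sum_{s\in S}\EE A_s^2\Bigr)^{1/2}.
\end{equation}
Fatou's lemma extends~\eqref{eq:max} to infinite $S$.

If $\pr(a=\sigma)>0$, then $\ell_u(n)\to\infty$, while $(H_n)$ is almost surely
bounded by~\eqref{eq:max}. If $\pr(a=\sigma)=0$, each summand of $H_n$ tends to
zero almost surely. Applying~\eqref{eq:max} to $S=\{s>s_0\}$ and letting
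$s_0\to\infty$ then shows that $H_n\to0$ almost surely. In both situations,
$H_n=o(\ell_u(n))$.

By~\eqref{eq:mean} and~\eqref{eq:split}, \eqref{eq:subT} holds along $n=j^q$.
It extends to all $n$, because $T_n^u$ is nondecreasing and $n^\sigma\ell_u(n)$
is regularly varying. Cases (i) and (ii) now follow from
Lemma~\ref{lem:thin}(a), together with~\eqref{eq:log}, \eqref{eq:Psi}
and~\eqref{eq:iff} at $u=1$. \qed

\subsection{Proof of Corollary~\ref{cor:sparse}}

Given the types, the e-mail sizes are i.i.d.\ with mean $\bar\mu$. Their second
moment $\sum_sp_s\kappa_s$ is almost surely finite. By the law of the iterated
logarithm, $(m_\bullet(\Y_n)-\bar\mu)\log n\to0$. Since
$v(\Y_n)=n^{\rho+o(1)}$,
\[
\frac{n}{v(\Y_n)^{m_\bullet(\Y_n)}}\sim
n^{1-\bar\mu\rho}\Bigl\{\frac{v(\Y_n)}{n^\rho}\Bigr\}^{-\bar\mu}
=n^{1-\bar\mu\rho+o(1)}\qquad\text{a.s.}
\]
This settles the claim when $\bar\mu\rho\ne1$. When $\bar\mu\rho=1$, sparsity
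is equivalent to $v(\Y_n)/n^\rho\to\infty$. That holds in case (ii). In cases
(i) and (iii) the ratio has a finite limit, and in case (iv) it tends to zero
by Theorem~\ref{thm:fixed}. \qed

\section{The degree distribution}\label{sec:pfpower}

\subsection{Proof of Theorem~\ref{thm:power}}

Cases (iii) and (iv) follow from Theorem~\ref{thm:fixed}, applied conditionally
on the types as in section~\ref{sec:super}.

In case (ii), use the notation of section~\ref{sec:sub}. By
Lemma~\ref{lem:mix}, $t\mapsto\EE[Xt^a]$ is regularly varying with index
$\sigma>b$. So~\eqref{eq:g} gives $g_u(j)/g_1(j)\to u^\sigma$. Since
$\ell_1(n)\to\infty$, it follows that $\ell_u(n)/\ell_1(n)\to u^\sigma$.
By~\eqref{eq:subT}, Lemma~\ref{lem:thin}(b) applies with $\psi(u)=u^\sigma$,
and the limit is $\sib_{\alpha\sigma}$.

It remains to treat case (i), where $\rho=\alpha\sigma$. By~\eqref{eq:subT}
and~\eqref{eq:Psi}, almost surely $T_n^u/T_n^1\to\psi(u):=\Psi(u)/\Psi(1)$. We
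must show that $1-\psi(1-z)^\alpha$ is a probability generating function, and
find the asymptotics of its coefficients. We do so by writing it as a mixture
of compound Sibuya laws. For a law $\lambda$ on $\{1,2,\dots\}$, let
$\lambda[z]$ be its generating function, and let $m_1(\lambda)$ and
$m_2(\lambda)$ be its first two moments.

\emph{Step 1: a representation of $\psi$.} Given $(\tau,B)$, draw a size from
$\nu$, and keep each of that many items with probability $B$. At least one item
is kept with probability $h=1-\varphi(1-B)\ge B$. Let $\lambda$ be the law of
the number kept, conditioned to be positive. Since $0<B<1$, we have
$\lambda\{1\}>0$. Moreover,
\[
1-\varphi(1-uB)=h\,(1-\lambda[1-u]),\qquad
m_1(\lambda)=\frac{\mu B}{h},\qquad
m_2(\lambda)\le1+\frac{2\kappa B^2}{h},
\]
where the last bound uses $k^2\le1+2k(k-1)$. Let $Q$ be the distribution of
$\lambda$ under the probability measure with density $h^\sigma/\{B\Psi(1)\}$.
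Then
\begin{equation}\label{eq:Q}
\psi(1-z)=\int(1-\lambda[z])^\sigma\,Q(d\lambda),\qquad
\int m_1^\sigma\,dQ=\frac{\EE[\mu^\sigma B^{\sigma-1}]}{\Psi(1)} .
\end{equation}
Since $Bh^{\sigma-1}\le B^\sigma\le1$, we also have
$\int m_2\,dQ\le1+2\,\EE\kappa/\Psi(1)<\infty$.

\emph{Step 2: raising to the power $\alpha$.} Let $(x_i)$ be the points of a
Poisson process on $(0,\infty)$ with intensity $\sigma x^{-1-\sigma}dx$.
Independently, let $(\lambda_i)$ be i.i.d.\ with law $Q$. The sum
$V=\sum_ix_i$ is positive $\sigma$-stable, so $\EE V^\rho<\infty$. For $f\ge0$
with $\int f^\sigma dQ<\infty$, Campbell's formula gives the standard identity
\[
\EE\exp\Bigl\{-t\sum_ix_if(\lambda_i)\Bigr\}
=\exp\Bigl\{-\Gamma(1-\sigma)\,t^\sigma\!\int f^\sigma dQ\Bigr\}.
\]
Thus $\sum_ix_if(\lambda_i)$ has the law of $(\int f^\sigma dQ)^{1/\sigma}V$.

Define the random law $\bar\lambda=V^{-1}\sum_ix_i\lambda_i$, and let $\EE^*$
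denote expectation under the density $V^\rho/\EE V^\rho$. Take
$f(\lambda)=1-\lambda[z]$ and then $f=m_1$, and compare moments of order
$\rho$. With~\eqref{eq:Q}, this gives
\begin{equation}\label{eq:star}
\psi(1-z)^\alpha=\EE^*\bigl[(1-\bar\lambda[z])^\rho\bigr],\qquad
\EE^*\bigl[m_1(\bar\lambda)^\rho\bigr]=c,
\end{equation}
where $c$ is the constant in~\eqref{eq:pgf}. The marks remain i.i.d.\ and
independent of the points under $\EE^*$, so
$\EE^*m_2(\bar\lambda)=\int m_2\,dQ<\infty$.

Given $\bar\lambda$, let $(\Sigma_j)$ be a random walk started at zero with
step law $\bar\lambda$. By~\eqref{eq:star}, $1-\psi(1-z)^\alpha$ is the
generating function, under $\EE^*$, of this walk at an independent $\sib_\rho$
time. Call this distribution $(d_k)$. Lemma~\ref{lem:thin}(b) now gives the
convergence of the degrees.

\emph{Step 3: the tail.} Put $j_k=\min\{j:\Sigma_j\ge k\}$ and
$\bar m=m_1(\bar\lambda)$. The walk is strictly increasing, so
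\[
\frac{d_k}{\sib_\rho(k)}
=\EE^*\Bigl[\frac{\sib_\rho(j_k)}{\sib_\rho(k)}\,\one\{\Sigma_{j_k}=k\}\Bigr].
\]
By the strong law, $k/j_k\to\bar m$, so the ratio inside the expectation tends
to $\bar m^{1+\rho}$ almost surely. For a constant $C$ depending only on
$\rho$, that ratio is at most
\[
C(k/j_k)^{1+\rho}\le C\sup_{j\ge1}(\Sigma_j/j)^2 .
\]
Given $\bar\lambda$, the sequence $\Sigma_j/j$ is a reverse martingale. By
Doob's inequality, the last bound has mean at most
$4C\,\EE^*m_2(\bar\lambda)<\infty$. The ratio therefore converges in $L^1$, and
\[
\frac{d_k}{\sib_\rho(k)}
=\EE^*\bigl[\bar m^{1+\rho}\pr(\Sigma_{j_k}=k\mid\bar\lambda)\bigr]+o(1).
\]
The step law is aperiodic, because $\bar\lambda\{1\}>0$. By the renewal
theorem~\cite[Chapter~XIII]{Feller}, the conditional probability that the walk
visits $k$ tends to $1/\bar m$. Dominated convergence and~\eqref{eq:star} give
$d_k/\sib_\rho(k)\to\EE^*\bar m^\rho=c$.

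Finally, $c=(\int m_1^\sigma dQ)^\alpha$ is finite and at least one. It equals
one exactly when $\lambda$ is almost surely the point mass at $1$, that is,
when $\nu$ is. \qed

\subsection{Non-random parameters with $\as\le\sigma$}\label{sec:pfremark}

We prove the two claims in the remark that ends section~\ref{sec:props}. For
any $b\in(\sigma,1)$, Lemma~\ref{lem:one} with $r=1$ gives
$\EE T_n^1=O(n^b)$. By the Borel--Cantelli lemma along powers of two,
$T_n^1\le n^{\sigma+o(1)}$ almost surely. In the other direction, $T_n^1$ is at
least the number of distinct senders, which under (R) is almost surely
asymptotic to $\Gamma(1-\sigma)Dn^\sigma$~\cite{Karlin,GHP}. The proof of
Lemma~\ref{lem:thin}(a) then gives $v(\Y_n)=n^{\alpha\sigma+o(1)}$.

For the second claim, consider two types with $a=0$ and $\vartheta=1$, whose
e-mails have exactly one slot and exactly two slots respectively. By
Theorem~\ref{thm:power}, the two homogeneous models have different limiting
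degree laws. A sender of either type has $O(\log n)$ tables almost surely. So,
by Lemma~\ref{lem:thin}, switching the type of finitely many senders does not
change the limit. For fixed $n$, switching types beyond index $s_0$ changes the
law of $\Y_n$ by at most $n\sum_{s>s_0}p_s$ in total variation.

Now assign the two types to alternating blocks of senders. At stage $i$, give
all senders after the first $i-1$ blocks the type of block $i$. Choose a sample
size, larger than at earlier stages, at which the degree distribution is within
$1/i$ of the limit for that type with probability at least $1-1/i$. Then end
block $i$ so late that subsequent changes alter this probability by at most
$1/i$. In the resulting model, both limit laws are subsequential limits in
probability of the degree distribution. \qed

\end{document}
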